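# Dimension-Free Privacy for Subsampled Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomness of an acceptance test can make Markov chain Monte Carlo (MCMC) differentially private, whether or not the chain has converged. Existing guarantees of this kind add up a worst-case cost for each iteration. For $L$-Lipschitz log-likelihoods and Gaussian proposals of scale $s$ in $\mathbb R^d$, the best of them give a Rényi privacy loss of order $\alpha L^2s^2dT$ for $T$ iterations. We remove the factor $d$. Our subsampled chain preserves the posterior exactly, and releasing all of it costs $O(\alpha L^2s^2T)$, with no assumption of smoothness, convexity or mixing. The proof charges each record for the quadratic variation of its log-likelihood along the chain. We also prove matching lower bounds, improve the guarantee for the unmodified test of Heikkilä et al. (2019), and extend the accounting to arbitrary models.

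## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) and Rényi DP (Mironov, 2017) are the standard ways to limit what a computation reveals about one person. General-purpose private posterior samplers come in three kinds: i) exact posterior draws, ii) noisy gradient methods, and iii) Markov chains with a private acceptance test.

Each kind has a drawback. The guarantees in i) require a proof that the sampler has converged. The methods in ii) need gradients and are biased at any fixed step size. The methods in iii), developed by Heikkilä et al. (2019), Yıldırım and Ermiş (2019), Räisä et al. (2021) and Zhang and Zhang (2023), can avoid both problems. However, their guarantees pay at every iteration for the squared length of the proposed move, which grows linearly with the dimension.

For the Barker test, a single iteration can really cost this much, so a better one-step bound cannot remove the dimension. In this paper we show that a whole chain cannot keep paying this price.

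### 1.1 Our contribution

The main theorem of Heikkilä et al. (2019) concerns batches of size $b$ from $N$ records. It assumes that log-likelihood ratios are at most $\sqrt b/N$, and gives an approximate chain with a loss of order $\alpha b^2/N^2$ per iteration. We improve it as follows.

- For their unmodified test on Lipschitz models, we reduce the bound by a factor of order $bd/\log(ed)$ (Theorem 2).
- Our main result removes the logarithm, preserves the posterior exactly, and allows ratios up to $b/(2N)$ (Theorem 3). It improves by a factor of order $d$ on the guarantees for all the methods in iii), including those that read the full data.
- For arbitrary models, we replace the cost per iteration by a budget per record, updated only within the minibatch (Theorem 4).
- We show that the rate is optimal among exact Markov samplers that move equally far. For the Barker chain, the cost of a deterministic start and our range of $\alpha$ are also optimal up to constants (Theorem 5).

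## 2 Background

### 2.1 Differential privacy

Datasets $\mathbf x,\mathbf x'$ of size $N$ are adjacent if they differ in one record. We take this to be record $N$, with values $x$ and $x'$.

**Definition 1 (Rényi DP).** For $\alpha>1$, let $D_\alpha(P\|P')=\frac1{\alpha-1}\log\mathbb E_P[(dP/dP')^{\alpha-1}]$. An algorithm $\mathcal M$ is $(\alpha,\epsilon)$-RDP if $D_\alpha(\mathcal M(\mathbf x)\|\mathcal M(\mathbf x'))\le\epsilon$ for all adjacent datasets.

Post-processing cannot increase $D_\alpha$, and $D_\alpha$ is at least the Kullback–Leibler divergence $\mathrm{KL}$. An $(\alpha,\epsilon)$-RDP algorithm is $(\epsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP (Mironov, 2017). Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.2 Subsampled MCMC with Barker acceptance

Write $\ell_x(\theta)=\log p(x\mid\theta)$, possibly tempered, and assume that it is finite. The posterior is $\pi(\theta)\propto p(\theta)\exp\sum_i\ell_{x_i}(\theta)$. The initial law and the proposal density $Q$ do not depend on the data. For a proposed move $\theta\to\theta'$, put
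$$r(x)=\ell_x(\theta')-\ell_x(\theta),\qquad r_i=r(x_i),\qquad o=\log\frac{p(\theta')Q(\theta\mid\theta')}{p(\theta)Q(\theta'\mid\theta)},\qquad \Delta=o+\sum_i r_i .$$
Moves for which $o$ is not finite are rejected outright. The test of Barker (1965) accepts with probability $g(\Delta)$, where $g(y)=1/(1+e^{-y})$. We write $A_t\in\{0,1\}$ for the decision at iteration $t$ and $r_t(x)$ for the ratio at that iteration. The entire chain $\theta_0,\dots,\theta_T$ is released, and the batches are kept secret.

Building on Seita et al. (2017), Heikkilä et al. draw a uniform batch $S$ of size $b$. With $q=b/N$, $z_i=r_i/q$ and batch mean $\bar z$, they accept if
$$\mathcal N\Big(o+\sum_{i\in S}z_i,\ 2-\sum_{i\in S}(z_i-\bar z)^2\Big)+V_{cor}>0. \tag{1}$$
The independent variable $V_{cor}$ makes the total noise approximately logistic. Their Theorem 2 assumes $\alpha<b/5$ and
$$|r(x)|\le\sqrt b/N\quad\text{for all records and proposals.} \tag{2}$$
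It states that the Gaussian draw in (1) is RDP with respect to the batch, with
$$\epsilon=\frac5{2b}+\frac1{2(\alpha-1)}\log\frac{2b}{b-5\alpha}+\frac{2\alpha}{b-5\alpha}.$$
Their Corollary 2 applies amplification by subsampling (Wang et al., 2019) and composition. The resulting bound has order $\alpha q^2T$ when $\alpha q\le1$.

### 2.3 Lipschitz models

Heikkilä et al. obtain (2) from Lipschitz log-likelihoods and bounded proposals. We use the following version of that setting.

**Assumption RW.** The parameter space is $\mathbb R^d$, and every $\ell_x$ is $L$-Lipschitz in the Euclidean norm. The proposals are $\theta'_t=\theta_{t-1}+s\xi_t$ with $\xi_t\sim\mathcal N(0,I)$. Proposals with $\|\xi_t\|>2\sqrt d$ are rejected outright.

The truncation is symmetric, so it preserves detailed balance. It occurs with probability at most $e^{-d/2}$, and it ensures $|r(x)|\le B:=2Ls\sqrt d$. The prior density is arbitrary. Define
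$$T_*=\begin{cases}5T&\text{if }\theta_0\sim\mathcal N(m,s^2d\,I)\text{ for a public }m\text{ (a \emph{dispersed start})},\\ 8T+2d\log(e\min\{T,d\})&\text{for any other start.}\end{cases}$$
Thus $T_*=O(T)$ for a dispersed start, and for every start once $T\ge d\log(ed)$.

## 3 Privacy-preserving MCMC

We first develop the accounting for the full-data test and then add subsampling. Arbitrary models and lower bounds follow.

### 3.1 DP MCMC

A *transcript* is a sequentially generated list that contains $\theta_0$, the proposals, the decisions and possibly auxiliary variables. The chain is a function of the transcript, so it suffices to compare transcript laws.

**Lemma 1.** Let $P,P'$ be transcript laws whose successive conditional distributions agree, except for the conditional distributions $P_t,P'_t$ of the decisions. Suppose that the charges $\chi_t(0),\chi_t(1)$ depend only on the history before $A_t$ and satisfy
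$$\sum_{A\in\{0,1\}}P_t(A)^\alpha P'_t(A)^{1-\alpha}e^{-\chi_t(A)}\le1. \tag{3}$$
Then $e^{(\alpha-1)D_\alpha(P\|P')}\le\tilde{\mathbb E}\exp\sum_t\chi_t(A_t)$, for a law $\tilde P$ that differs from $P$ only in the conditional distributions of the decisions.

*Proof.* Let $\tilde P_t(A)$ be proportional to the summand in (3). Then $P_t^\alpha P_t'^{\,1-\alpha}\le\tilde P_te^{\chi_t}$. Multiply over $t$ and integrate against the common conditional distributions. ∎

Outcomes that are impossible under both laws are omitted from (3), so outright rejections need no charge. The next lemma allows us to leave all rejections uncharged.

**Lemma 2.** Suppose that the log-odds of $P_t$ and $P'_t$ differ by $\zeta$. Then $D_\alpha(P_t\|P'_t)\le\alpha\zeta^2/8$. If $\alpha|\zeta|\le\eta\le1/2$, then (3) holds with
$$\chi_t(A)=A\,\frac{\alpha(\alpha-1)\zeta^2}{2(1-\eta)}.$$

*Proof.* See Supplement A. ∎

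Define the *quadratic variation* of a record by $V_T(x)=\sum_{t\le T}A_tr_t(x)^2$. Suppose that all ratios are bounded by $B$, that the log-odds differ by at most $\gamma(|r_t(x)|+|r_t(x')|)$, and that $\eta=2\alpha\gamma B\le1/2$. The two lemmas give
$$e^{(\alpha-1)D_\alpha(P\|P')}\le\tilde{\mathbb E}\,e^{\kappa(V_T(x)+V_T(x'))},\qquad \kappa=\frac{\alpha(\alpha-1)\gamma^2}{1-\eta}. \tag{4}$$

We have no control over the decisions under $\tilde P$. Moreover, a single term of $V_T$ can have size $L^2s^2d$, as it does for $L\|\theta\|$ at the origin. The following lemma handles both difficulties.

**Lemma 3.** Let $\xi_1,\dots,\xi_T$ be independent $\mathcal N(0,I)$ vectors, independent of $\theta_0$. Let $A_t$ be arbitrary $\{0,1\}$-valued random variables, and put $\theta_t=\theta_{t-1}+sA_t\xi_t$. For every $L$-Lipschitz function $h$ and every $0\le\lambda\le1/(8L^2s^2)$,
$$\mathbb E\exp\Big(\lambda\sum_{t=1}^T(h(\theta_t)-h(\theta_{t-1}))^2\Big)\le\exp(\lambda L^2s^2T_*).$$

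*Proof.* Summing over the possible sets of accepted steps reduces the claim to a Gaussian random walk. Its kernel, weighted by the exponential of the squared increment of $h$, has a dimension-free norm on $L^2(\mathbb R^d)$. Supplement B gives the details. ∎

**Theorem 1.** Under Assumption RW, let $\eta=2\alpha B\le1/2$. Releasing $T$ iterations of the full-data Barker chain is $(\alpha,\epsilon)$-RDP with $\epsilon=2\alpha L^2s^2T_*/(1-\eta)$.

*Proof.* The log-odds differ by $r_t(x)-r_t(x')$, so (4) holds with $\gamma=1$. We keep $\gamma$ general for later use. The condition $\eta\le1/2$ gives $\alpha\gamma Ls\le1/8$, and hence $2\kappa L^2s^2\le1/16$. Under $\tilde P$, the $\xi_t$ remain independent standard Gaussians, independent of $\theta_0$. Cauchy–Schwarz and Lemma 3 with $\lambda=2\kappa$ bound the right side of (4) by $\exp(2\kappa L^2s^2T_*)$. Therefore
$$D_\alpha(P\|P')\le\frac{2\alpha\gamma^2L^2s^2T_*}{1-\eta}. \tag{5}$$
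∎

### 3.2 DP subsampled MCMC

We begin with the test (1), unchanged.

**Theorem 2.** There are absolute constants $c,C$ with the following property. Under Assumption RW, suppose that $C\log(ed)\le b<N$ and $Ls\le\sqrt b/N$. Use the test (1), with any data-independent $V_{cor}$ and with ratios clipped to $[-\sqrt b/N,\sqrt b/N]$. For
$$1<\alpha\le c\min\Big\{b,\ \frac N{\sqrt{b\log(ed)}}\Big\},$$
releasing $T$ iterations is $(\alpha,\epsilon)$-RDP with $\epsilon=C\alpha L^2s^2T_*\log(ed)$.

*Proof.* Lemma 2 applies unless one outcome has polynomially small probability in $d$. Those exceptional iterations cost only $O(\alpha L^2s^2)$ each. See Supplement C. ∎

When $B=\sqrt b/N$, condition (2) holds and nothing is clipped. If $T_*=O(T)$, the loss per iteration then falls from order $\alpha b^2/N^2$ to order $\alpha b\log(ed)/(N^2d)$.

The test (1) is still approximate. To obtain an exact test, we adapt the auxiliary variables of TunaMH (Zhang et al., 2020) to Poisson subsampling. Suppose that $|r(x)|\le B\le q/2$, and define
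$$\gamma=\frac q{q-B}\le2,\qquad w(r)=1-(1-q)e^{(r+B)/2},\qquad z(r)=r+\log\frac{w(-r)}{w(r)}.$$
For $|r|\le B$ we have $q/\gamma\le w(r)\le q$ (Supplement D).

**The exact test.**

1. Include each record in the batch independently with probability $q=b/N$, and compute $r_i$ for the included records.
2. Retain each included record independently with probability $w(r_i)/q$. Let $S$ be the retained set.
3. Accept with probability $g\big(o+\sum_{i\in S}z(r_i)\big)$.

The expected batch size is $b$. Write $a(\theta,\theta')$ for the overall acceptance probability.

**Proposition 1.** The exact test has the following properties.

(a) It satisfies detailed balance: $a(\theta,\theta')=e^\Delta a(\theta',\theta)$.

(b) $a(\theta,\theta')\ge g(\Delta)\exp\big(-\frac\gamma{3q}\sum_ir_i^2\big)$.

(c) Given $S\setminus\{i\}$, the log-odds of acceptance are within $\gamma|r_i|$ of $o+\sum_{j\in S\setminus\{i\}}z(r_j)$. Given also that the move is accepted, the probability that $i\in S$ lies in $[q/\gamma,q]$.

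*Proof.* See Supplement D. ∎

Accounting for each iteration separately already saves a factor of order $b$, in any model satisfying (2).

**Corollary 1.** Assume (2) and $b\ge4$, and take $B=\sqrt b/N$. Then $a(\theta,\theta')\ge g(\Delta)/2$, and $T$ iterations of the exact test are $(\alpha,\alpha\gamma^2bT/(2N^2))$-RDP for every $\alpha>1$.

*Proof.* Use Proposition 1(b) with $\sum_ir_i^2\le q$. For privacy, put $S\setminus\{N\}$ in the transcript before each decision. Then $|\zeta|\le2\gamma B$ by part (c). Apply the first claim of Lemma 2 and compose. ∎

Our main theorem saves a further factor of order $d$ and no longer needs (2).

**Theorem 3.** Under Assumption RW, use the exact test with $4NLs\sqrt d\le b<N$. The chain is reversible with respect to the posterior. For every $\alpha>1$ with $\eta=2\alpha\gamma B\le1/2$, releasing $T$ iterations is $(\alpha,\epsilon)$-RDP with
$$\boxed{\ \epsilon=\frac{2\gamma^2}{1-\eta}\,\alpha L^2s^2T_*\ }$$
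If the full-data Barker chain has stationary acceptance rate $\bar a$, then this chain has stationary acceptance rate at least $\bar a^{\,1+\gamma N^2L^2s^2/b}$.

*Proof.* The condition on $b$ gives $B\le q/2$, and reversibility is Proposition 1(a). Put $S\setminus\{N\}$ in the transcript before each decision. Its conditional law is the same for both datasets. Proposition 1(c) then gives (4), and hence (5). The acceptance rate is bounded in Supplement D. ∎

A batch of size $\max\{N^2L^2s^2,\,4NLs\sqrt d\}$ thus keeps the acceptance rate at least $\bar a^3$. Obtaining (2) from the Lipschitz bound would require $b\ge4N^2L^2s^2d$.

**Corollary 2.** In Theorem 3, suppose that $8\gamma B\le1$ and put $\rho=4\gamma^2L^2s^2T_*$. For $0<\delta<1$, the chain is $(\epsilon,\delta)$-DP with
$$\epsilon=\rho+2\sqrt{\rho\log(1/\delta)}+8\gamma B\log(1/\delta).$$

*Proof.* Convert from RDP at $\alpha=1+\min\{\sqrt{\log(1/\delta)/\rho},\,1/(8\gamma B)\}$. ∎

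### 3.3 Arbitrary models

Without a Lipschitz assumption, we can enforce a bound on the quadratic variation instead. Computing every $V_T(x_i)$ would defeat subsampling, but a minibatch estimate is enough.

Run the exact test with ratios clipped to $[-B,B]$, where $B\le q/2$. Fix a public budget $W>0$, and give each record a secret counter that starts at zero. After each accepted move, add $r_i^2/q$ to the counter of each $i\in S$. Once a counter reaches $W$, set that record's ratios to zero in all later iterations.

**Theorem 4.** Suppose that $4\alpha\gamma B\le\sqrt q$. For every model, proposal and $T$, the chain with budgets is $(\alpha,\epsilon)$-RDP with
$$\epsilon=6\alpha\gamma^3(W+B^2/q).$$
If $W=2V+(B^2/q)\log(N/\delta)$, its total variation distance from the chain without budgets is at most $\delta+\Pr(\max_iV_T(x_i)>V)$. The probability refers to the chain without budgets, and $V_T$ uses the clipped ratios.

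*Proof.* The counters of both candidate records can be added to the transcript with conditional laws that do not depend on which record is present. See Supplement E. ∎

The chain without budgets is exact when clipping is unnecessary. If it is ergodic, $V_T(x_i)/T$ tends to the stationary mean squared increment of $\ell_{x_i}$. The budget needed for a long run therefore depends on the likelihood where the posterior has its mass.

### 3.4 Lower bounds

Our guarantees have the form $\epsilon\le\alpha\rho$ for $1<\alpha\le\alpha_0$. Any such guarantee implies $\mathrm{KL}\le\rho$, so a lower bound on KL is a lower bound on $\rho$.

**Theorem 5.**

(a) Let $K,K'$ be Markov kernels that preserve the posteriors $\pi,\pi'$ of adjacent datasets. Put $h=\ell_{x'}-\ell_x$, and let $H$ be the one-step increment of $h$ in the stationary $K$-chain. Assume $|H|\le1$. Start both chains from a common law, from which the $K$-chain converges to $\pi$ in total variation. Then their laws satisfy
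$$\liminf_{T\to\infty}\tfrac1T\,\mathrm{KL}(P_{0:T}\|P'_{0:T})\ge\tfrac19\,\mathbb EH^2 .$$

(b) For all $d,T,L,s$ with $B\le1/4$, there are a model satisfying Assumption RW and adjacent datasets for which the full-data Barker chain started at $0$ has
$$\mathrm{KL}(P_{0:T}\|P'_{0:T})\ge cL^2s^2\big(T+d\log(e\min\{T,d\})\big).$$

(c) There is an absolute $C$ such that, for the same parameters and $\alpha=1+C/B$, some such model has Rényi loss at least $c\alpha L^2s^2dT$.

*Proof.* See Supplement F. ∎

In logistic regression, changing one label can make $h$ equal to $L$ times a coordinate of $\theta$. By (a), an exact Markov sampler with small steps and mean squared step of order $s^2$ in that coordinate then pays order $L^2s^2$ per iteration. This matches Theorem 3, and it covers non-reversible and gradient-based samplers. Taking $\ell_{x'}$ constant in (a) shows that the quadratic variation in Theorem 4 is also a necessary cost for exact samplers.

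Part (b) shows that Theorem 1 is tight up to a constant for every $T$ and $d$. In particular, one iteration can cost order $L^2s^2d$. Part (c) shows that the restriction $\alpha=O(1/B)$ cannot be dropped.

## 4 Numerical comparison

We evaluate the bounds at $N=10^6$ and $b=10^3$, the sizes used by Heikkilä et al., with $d=10^3$, $Ls=10^{-6}$ and $\alpha=2$. In the first three rows we bound the ratios by $Ls\sqrt d=\sqrt b/N$ instead of $2Ls\sqrt d$, which favours those rows. The entries come from the formulas, not from simulation.

| Guarantee | Exact | Records read | $\epsilon/T$ |
|---|---|---|---|
| Heikkilä et al., Theorem 2 and Corollary 2 | no | $10^3$ | $1.7\cdot10^{-6}$ |
| Penalty method with noise variance 2 | yes | $10^6$ | $2.0\cdot10^{-9}$ |
| Barker test, each iteration bounded separately | yes | $10^6$ | $1.0\cdot10^{-9}$ |
| Theorem 3, dispersed start | yes | $10^3$ on average | $2.3\cdot10^{-11}$ |

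## 5 Related work

Yıldırım and Ermiş (2019) obtain an exact private chain from the penalty method, and Räisä et al. (2021) extend it to Hamiltonian Monte Carlo. With noise variance $\sigma^2$, their test is charged $2\alpha L^2\|\theta'-\theta\|^2/\sigma^2$, and a constant acceptance rate requires $\sigma=O(1)$. Räisä et al. identify the resulting behaviour in high dimension as a major limitation. Zhang and Zhang (2023) give an exact private minibatch test based on TunaMH. Its noise is also calibrated to the length of the move. Our exact test is a variant of TunaMH, and per-record Bernoulli auxiliary variables appear earlier in Maclaurin and Adams (2014). Our contribution is the privacy analysis.

Noisy gradient methods have dimension-free privacy bounds (Wang et al., 2015; Bertazzi et al., 2025), but they do not preserve the posterior. Ganesh and Talwar (2020) and Gopi et al. (2022) derive privacy for the final sample from convergence under convexity. These results do not cover the release of the whole chain.

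Charging only for positive answers is the idea behind the sparse vector technique and its generalisation by Cohen and Lyu (2023). Lemma 2 is a Rényi form of that idea, and its first claim is the known bound for bounded-range mechanisms (Cesar and Rogers, 2021). Per-record budgets appear in Kaplan et al. (2021) and Feldman and Zrnic (2021). The filter of Feldman and Zrnic evaluates every record's cost at every step, which Theorem 4 avoids.

Zhang et al. (2024) use the small size of random directional derivatives to reduce clipping in private optimisation of smooth losses. That pointwise argument fails without smoothness: Shamir (2017) observed that the Euclidean norm gives large one-sided differences. Lemma 3 instead rests on the classical Davies–Gaffney heat kernel estimate (Davies, 1992), whose short proof we include.

## 6 Discussion

Heikkilä et al. ask how the proposal should be chosen under a privacy budget. Our upper and lower bounds identify the cost to be weighed against mixing: the mean squared change of a record's log-likelihood along the chain. Finding the proposal that mixes best for a given value of this cost remains open.

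Our constants are not optimal, and we do not know whether the logarithm in Theorem 2 is necessary. For the smallest batches in Theorem 3 we control the stationary acceptance rate, which is weaker than controlling the spectral gap. Under (2), Corollary 1 compares the acceptance probabilities pointwise, so the spectral gap is at least half that of the Barker chain.

# Supplement

## A Proof of Lemma 2

Let $P'_t(1)=g(y)$ and $P_t(1)=g(y+\zeta)$. Put $F(y)=\log(1+e^y)$ and $v=\alpha(\alpha-1)\zeta^2/2$. Then $P_t^\alpha P_t'^{\,1-\alpha}$ equals $Z$ times the Bernoulli law with mean $\tilde a=g(y+\alpha\zeta)$, where
$$\log Z=F(y+\alpha\zeta)-\alpha F(y+\zeta)+(\alpha-1)F(y)=vF''(y+u\zeta)$$
for some $u\in[0,\alpha]$. The last equality is the mean value theorem for the divided difference at $0,1,\alpha$. Since $F''=g(1-g)\le1/4$, the first claim follows.

For the second claim, note that $F''\le g$ and that $\log g$ is 1-Lipschitz. Hence $\log Z\le\tilde ave^\eta$. Let $\chi=v/(1-\eta)$, which is at most $\eta^2$. Using $1/(1-\eta)\ge e^{\eta+\eta^2/2}$, we get
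$$1-e^{-\chi}\ge\chi e^{-\chi/2}\ge ve^\eta .$$
The left side of (3) is therefore
$$Z\big(1-\tilde a(1-e^{-\chi})\big)\le\exp\big(\tilde ave^\eta-\tilde a(1-e^{-\chi})\big)\le1. \qquad∎$$

## B Proof of Lemma 3

By scaling, take $L=s=1$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$.

**Step 1: an operator bound.** We claim that for nonnegative $f_1,f_2\in L^2(\mathbb R^d)$,
$$\iint f_1(u)\,\varphi(v-u)\,e^{\frac38(h(v)-h(u))^2}f_2(v)\,du\,dv\le2\|f_1\|_2\|f_2\|_2. \tag{6}$$
By truncation and Fatou's lemma, we may assume that $h$ is bounded. Fix $\beta\in\mathbb R$, and let $\psi_t$ solve $\partial_t\psi=\frac12\nabla^2\psi$ with $\psi_0=e^{-\beta h}f_1$. Integration by parts and $\|\nabla h\|\le1$ give
$$\frac d{dt}\int e^{2\beta h}\psi_t^2=-\int e^{2\beta h}\big(\|\nabla\psi_t\|^2+2\beta\psi_t\nabla h\cdot\nabla\psi_t\big)\le\beta^2\int e^{2\beta h}\psi_t^2 .$$
Thus $\|e^{\beta h}\psi_1\|_2\le e^{\beta^2/2}\|f_1\|_2$, which yields the Davies–Gaffney estimate
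$$\iint f_1(u)\,\varphi(v-u)\,e^{\beta(h(v)-h(u))}f_2(v)\,du\,dv\le e^{\beta^2/2}\|f_1\|_2\|f_2\|_2 .$$
Average over $\beta\sim\mathcal N(0,3/4)$. Since $\mathbb Ee^{\beta y}=e^{3y^2/8}$ and $\mathbb Ee^{\beta^2/2}=2$, this proves (6).

**Step 2: a random walk with a Gaussian start.** Let $X_0\sim\mathcal N(m,R^2I)$, and let $X_j$ have independent standard Gaussian increments. Write $\mu_j$ for the density of $X_j$, and put
$$G_k=\sum_{j=1}^k(h(X_j)-h(X_{j-1}))^2,\qquad Y=\frac{\mu_0(X_0)}{\mu_k(X_k)} .$$
Let $\mathcal K$ be the integral operator in (6). Then
$$\mathbb E\big[e^{3G_k/8}Y^{-1/2}\big]=\langle\sqrt{\mu_0},\mathcal K^k\sqrt{\mu_k}\rangle\le2^k .$$

We also have $\mathbb EY=(1+k/R^2)^d$. This expectation factorises over coordinates, so it suffices to check $d=1$. There, $\mu_0^2$ is $(2\sqrt\pi R)^{-1}$ times the $\mathcal N(m,R^2/2)$ density. After $k$ steps, this density becomes that of $\mathcal N(m,R^2/2+k)$, whose integral against $1/\mu_k$ is $2\sqrt\pi(R^2+k)/R$. The product is $1+k/R^2$.

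Hölder's inequality now gives
$$\mathbb Ee^{G_k/4}=\mathbb E\big[(e^{3G_k/8}Y^{-1/2})^{2/3}Y^{1/3}\big]\le2^{2k/3}(1+k/R^2)^{d/3}. \tag{7}$$
For $R^2=d$, this is at most $(4e)^{k/3}$.

**Step 3: a random walk with a fixed start.** Let $1\le k\le T$. The first term of $G_k$ is at most $\|X_1-X_0\|^2$, and $\mathbb Ee^{\|X_1-X_0\|^2/4}=2^{d/2}$. The remaining $k-1$ terms are covered by (7) with $R=1$. By Cauchy–Schwarz,
$$\mathbb Ee^{G_k/8}\le2^{d/4}\,2^{k/3}\,T^{d/6}. \tag{8}$$
This also holds for $k=0$.

**Step 4: arbitrary decisions.** For a fixed set $I\subseteq\{1,\dots,T\}$, let $G^I$ be the sum of squared increments of $h$ along the walk from $\theta_0$ that uses exactly the steps $\xi_t$, $t\in I$. It has the law of $G_{|I|}$. The sum $G$ in the lemma always equals one of the $G^I$, so $e^{\lambda G}\le\sum_Ie^{\lambda G^I}$.

For a dispersed start, (7) and the binomial theorem give
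$$\mathbb Ee^{G/4}\le\big(1+(4e)^{1/3}\big)^T\le e^{5T/4}.$$
For any other start, condition on $\theta_0$ and use (8):
$$8\log\mathbb Ee^{G/8}\le8T\log(1+2^{1/3})+2d\log2+\tfrac43d\log T\le T_* .$$
The last step uses $8\log(1+2^{1/3})<7$ and $d\log T\le d\log\min\{T,d\}+T/e$. Jensen's inequality extends both bounds to smaller $\lambda$. ∎

## C Proof of Theorem 2

Put $D=\log(ed)$, and fix an iteration whose proposal is not rejected outright. Let $r,r'$ be the clipped ratios of $x,x'$, and put $\varrho=|r-r'|$. Then
$$\varrho\le2\sqrt b/N\qquad\text{and}\qquad\varrho^2\le16L^2s^2d .$$
By choosing the constant $c$ in the theorem small, we can make $\alpha\varrho\sqrt D$ and $\alpha/b$ smaller than any given absolute constant.

**The transcript.** Generate the batch by drawing $b$ of the $N-1$ common records uniformly and marking one of them at random. With probability $q$, replace the marked record by record $N$. This gives a uniform batch. Put the common records drawn, the mark and $V_{cor}$ in the transcript, but not the replacement coin.

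Let $f_A(z)$ be the probability of decision $A$ when the marked position holds the value $z\in[-b^{-1/2},b^{-1/2}]$. If the marked record has value $z_0$, then
$$P_t(A)=(1-q)f_A(z_0)+qf_A(r/q),$$
and $P'_t$ is the same with $r'$ in place of $r$.

**Derivative bounds.** We have $f_1=\Phi(y)$ and $f_0=\Phi(-y)$, where
$$y=\frac{o+V_{cor}+\sum_{i\in S}z_i}{\sqrt v},\qquad v=2-\sum_{i\in S}(z_i-\bar z)^2\in[1,2].$$
Since $|dv/dz|=2|z-\bar z|\le4/\sqrt b$, we get $|dy/dz|\le1+2|y|/\sqrt b$.

Put $U=1+\max_{A,z}\log(1/f_A(z))$. The bound $\Phi(-|y|)\le e^{-y^2/2}$ gives $|y|\le\sqrt{2U}$. The Mills ratio bound $\Phi'(y)/\Phi(\pm y)\le1+|y|$ then gives
$$|(\log f_A)'|\le M:=7\big(\sqrt U+U/\sqrt b\big).$$
So $\log f_A$ varies by at most $\omega:=2M/\sqrt b$ over the interval. Because $b$ exceeds a large absolute constant, $\omega\le U/8$.

The outcome that attains $U$ has $f_A\le e^{1-U+\omega}$ throughout the interval, and $f_0'=-f_1'$. Hence, for both outcomes,
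$$|P_t(A)-P'_t(A)|\le\varrho Me^{1-U+\omega},\qquad P_t(A),\,P'_t(A)\ge e^{1-U}. \tag{9}$$
For $R_A=P_t(A)/P'_t(A)$, it follows that $|\log R_A|\le\min\{\omega,\varrho Me^\omega\}$. In particular,
$$|\log R_A|\le C\varrho\sqrt U\ \text{ if }U\le b,\qquad|\log R_A|\le28U/b\ \text{ if }U>b. \tag{10}$$

**Case $U\le4D$.** Here $U\le b$. By (10), the difference of log-odds satisfies $|\zeta|\le C\varrho\sqrt D$, so $\alpha|\zeta|\le1/2$. Lemma 2 gives (3) with charge $C\alpha(\alpha-1)DA\varrho^2$.

**Case $U>4D$.** Both alternatives in (10) give $\alpha|\log R_A|\le U/8$. Expand $R_A^\alpha$ around 1 to second order, and use $|\alpha-2|\le\alpha$ and (9):
$$\sum_AP'_t(A)R_A^\alpha-1\le\frac{\alpha(\alpha-1)}2e^{U/8}\sum_A\frac{(P_t(A)-P'_t(A))^2}{P'_t(A)}\le\alpha(\alpha-1)\varrho^2M^2e^{1-5U/8}.$$
Since $M\le14U$, we have $M^2e^{1-5U/8}\le Ce^{-U/4}\le C/d$. Thus (3) holds with the constant charge $C\alpha(\alpha-1)L^2s^2$.

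**Conclusion.** In both cases, (3) holds with
$$\chi_t(A)=C\alpha(\alpha-1)\big(DA(r^2+r'^2)+L^2s^2\big).$$
Clipping only decreases $r^2$ and $r'^2$. The hypotheses give $\alpha^2DL^2s^2\le c^2$, so Lemma 3 applies with $\lambda=2C\alpha(\alpha-1)D$ when $c$ is small. Lemma 1, Cauchy–Schwarz and Lemma 3 yield $D_\alpha\le C\alpha L^2s^2(DT_*+T)$, which proves the theorem. ∎

## D Proofs of Proposition 1 and Theorem 3

The function $w$ is decreasing, with $w(-B)=q$ and $w(B)\ge1-\frac{1-q}{1-B}\ge q-B=q/\gamma$. The definitions give
$$1-w(r)=e^r(1-w(-r)),\qquad w(r)e^{z(r)}=e^rw(-r). \tag{11}$$

**Part (a).** Let $\mu,\mu'$ be the laws of $S$ for the forward and reverse moves. They are product laws with inclusion probabilities $w(r_i)$ and $w(-r_i)$. By (11), $\mu(S)\exp(o+\sum_{i\in S}z(r_i))=e^\Delta\mu'(S)$. Hence
$$a(\theta,\theta')=\sum_S\frac{e^\Delta\mu(S)\mu'(S)}{\mu(S)+e^\Delta\mu'(S)}.$$
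Reversing the move exchanges $\mu$ and $\mu'$ and negates $\Delta$, which divides this sum by $e^\Delta$.

**Part (b).** Let $\nu=(1-g(\Delta))\mu+g(\Delta)\mu'$, a probability law. By Cauchy–Schwarz,
$$\frac{a(\theta,\theta')}{g(\Delta)}=\sum_S\frac{\mu\mu'}\nu\ge\Big(\sum_S\sqrt{\mu\mu'}\Big)^2=\prod_i\cos^2\big(\phi(r_i)-\phi(-r_i)\big),$$
where $\phi=\arcsin\sqrt w$. From $w'=-(1-w)/2$ we get $|\phi'|=\frac14\sqrt{(1-w)/w}\le\frac14\sqrt{\gamma/q}$. Each factor is therefore at least $1-\gamma r_i^2/(4q)$. Since $\gamma r_i^2/(4q)\le1/8$, this is at least $e^{-\gamma r_i^2/(3q)}$.

**Part (c).** Write $r=r_i$, $w=w(r)$, $u=e^{z(r)}$ and $y=o+\sum_{j\in S\setminus\{i\}}z(r_j)$. By (11), $1-w+wu=e^r$. Put $m=1-g(y)+g(y)u$, which lies between 1 and $u$. Then $g(y+z(r))=g(y)u/m$ and $1-g(y+z(r))=(1-g(y))/m$. The odds of acceptance are thus $e^yO$, where
$$O=\frac{(1-w)m+wu}{(1-w)m+w}.$$
If $r\ge0$, then $u\ge m\ge1$, so $1\le O\le1+w(u-1)=e^r$. If $r<0$, then $u\le m\le1$, so
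$$1\le\frac1O\le1+\frac{w(1-u)}u=1+(e^{|r|}-1)\frac{w(r)}{w(-r)}\le1+\gamma(e^{|r|}-1)\le e^{\gamma|r|}.$$

Given acceptance, the odds of $i\in S$ are $\frac w{1-w}\cdot\frac um$, and $u/m$ lies between 1 and $u$. The corresponding probability therefore lies between $w(r)$ and $wu/(1-w+wu)=w(-r)$. Both belong to $[q/\gamma,q]$. ∎

**The acceptance rate in Theorem 3.** Let $\Lambda$ be the law of an accepted move of the stationary full-data Barker chain. On moves that are not rejected outright, its density is $\pi(\theta)Q(\theta'\mid\theta)g(\Delta)/\bar a$. Since $\pi(\theta)g(\Delta)\le\frac12\sqrt{\pi(\theta)\pi(\theta')}$, the rescaled form of (6) with $f_1=f_2=\sqrt\pi$ gives
$$\mathbb E_\Lambda\exp\Big(\frac{3r_i^2}{8L^2s^2}\Big)\le\frac1{\bar a}.$$
By Jensen's inequality, $\mathbb E_\Lambda r_i^2\le\frac83L^2s^2\log(1/\bar a)$. Part (b) and a second use of Jensen's inequality bound the subsampled acceptance rate from below by
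$$\bar a\exp\Big(-\frac\gamma{3q}\sum_i\mathbb E_\Lambda r_i^2\Big)\ge\bar a^{\,1+\gamma N^2L^2s^2/b}. \qquad∎$$

## E Proof of Theorem 4

**Privacy.** We build a transcript that carries counters $c_t$ and $c'_t$ for both candidates $x$ and $x'$. Let $\hat r_t,\hat r'_t$ be their clipped ratios, each set to zero once its own counter has reached $W$.

Each iteration records the proposal, the set $S\setminus\{N\}$ and then the decision $A_t$. If $A_t=1$, it also records two conditionally independent bits $J_t,J'_t$. The mean of $J_t$ is the conditional probability of $N\in S$ in Proposition 1(c), computed with ratio $\hat r_t$. The mean of $J'_t$ is the same probability computed with $\hat r'_t$. The counters then increase by $J_t\hat r_t^2/q$ and $J'_t\hat r_t'^2/q$.

Under $P$, the decision is drawn from its conditional law given $S\setminus\{N\}$ when record $N$ has ratio $\hat r_t$. Under $P'$ we use $\hat r'_t$ instead. By Bayes' rule, $P$ reproduces the algorithm on $\mathbf x$: on accepted moves, $J_t$ plays the role of the retention indicator, and $J'_t$ has no influence on the chain. Likewise, $P'$ reproduces the algorithm on $\mathbf x'$.

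All counters, including those of the common records, are functions of the transcript. So $P$ and $P'$ differ only in the conditional laws of the decisions. Proposition 1(c) gives (4) for the ratios $\hat r_t,\hat r'_t$, with $\kappa\le2\alpha(\alpha-1)\gamma^2$.

Put $\beta=3\alpha(\alpha-1)\gamma^3$. The hypothesis on $\alpha$ gives $\beta B^2/q\le3/8$, and $1-e^{-y}\ge2y/3$ on $[0,3/8]$. Given the history and $A_t=1$, the bit $J_t$ has mean at least $q/\gamma$, also under $\tilde P$. Its conditional expectation therefore satisfies
$$\tilde{\mathbb E}\big[e^{-\beta J_t\hat r_t^2/q}\,\big|\,\text{history},A_t=1\big]\le\exp\Big(-\frac{2\beta\hat r_t^2}{3\gamma}\Big)\le e^{-\kappa\hat r_t^2}.$$
The same holds for $J'_t$. Hence
$$\exp\Big(\kappa\sum_{j\le t}A_j(\hat r_j^2+\hat r_j'^2)-\beta(c_t+c'_t)\Big)$$
is a $\tilde P$-supermartingale that starts at 1. Neither counter exceeds $W+B^2/q$, so the right side of (4) is at most $e^{2\beta(W+B^2/q)}$. This gives the stated $\epsilon$.

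**Distance from the chain without budgets.** Run the two chains with the same randomness. They agree until some counter reaches $W$. In the chain without budgets, keep counters $c_{i,t}$ that have no effect on the moves.

Given the past, the proposal and acceptance, record $i$ is retained with probability at most $q$. Also, $e^y\le1+2y$ on $[0,1]$. It follows that $\exp\big(q(c_{i,t}-2V_t(x_i))/B^2\big)$ is a supermartingale. By Markov's inequality,
$$\Pr\big(c_{i,T}\ge W,\ V_T(x_i)\le V\big)\le e^{-q(W-2V)/B^2}=\delta/N .$$
A union bound over the records completes the proof. ∎

## F Proof of Theorem 5

**Part (a).** Let $\mu=\pi\otimes K$ and $\nu=\pi\otimes K'$, and view $H=h(\theta')-h(\theta)$ as a function of the pair. Since $K'$ preserves $\pi'\propto e^h\pi$, we have $\mathbb E_\nu e^{-H}=1$. Since $K$ preserves $\pi$, we have $\mathbb E_\mu H=0$. If $h$ is not integrable, this follows by truncating $h$ and using dominated convergence.

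Apply the variational inequality $\mathrm{KL}(\mu\|\nu)\ge\mathbb E_\mu\log\psi-\log\mathbb E_\nu\psi$ with $\psi=(1+e^{-H})/2$. Because $|H|\le1$,
$$\mathrm{KL}(\mu\|\nu)\ge\mathbb E_\mu\log\cosh(H/2)\ge\mathbb E_\mu H^2/9 .$$

Put $k(\theta)=\mathrm{KL}(K(\theta,\cdot)\|K'(\theta,\cdot))\ge0$. By the chain rule, the divergence between the chains is $\sum_{t<T}\mathbb E_Pk(\theta_t)$. Convergence in total variation, applied to truncations of $k$, gives $\liminf_t\mathbb E_Pk(\theta_t)\ge\mathbb E_\pi k=\mathrm{KL}(\mu\|\nu)$. This proves (a).

**Part (b).** For an $L$-Lipschitz function $h$, take binary records with $p(1\mid\theta)=g(h(\theta))$. Both log-likelihoods are $L$-Lipschitz, and $\ell_1-\ell_0=h$. Let $\mathbf x$ consist of zeros, and let $\mathbf x'$ contain a single one. Fix the prior so that the posterior of $\mathbf x$ is uniform on a ball containing every point reachable in $T$ steps.

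Consider a proposal that is not rejected outright and changes $h$ by $H$, so that $|H|\le1/4$. It is accepted with probability $1/2$ under $\mathbf x$ and $g(H)$ under $\mathbf x'$. The one-step divergence is $\int(R-1-\log R)\,dK$ with $R=dK'/dK$. The integrand is nonnegative. On accepted moves $R=1+\tanh(H/2)$, so the integrand is at least $cH^2$. Therefore
$$\mathrm{KL}(P_{0:T}\|P'_{0:T})\ge c\sum_{t=1}^T\mathbb E_P(h(\theta_t)-h(\theta_{t-1}))^2. \tag{12}$$

Under $P$, the steps are independent, identically distributed and rotationally symmetric. Moreover,
$$\mathbb E\big[\|\xi\|^2;\ \|\xi\|^2\le4d\big]\ge d-\frac{\mathbb E\|\xi\|^4}{4d}\ge\frac d4, \tag{13}$$
so their mean squared length $v$ is at least $s^2d/8$. Taking $h$ to be $L$ times a coordinate, (12) is at least $cL^2s^2T$.

Now take $h=-L\|\theta\|$. Since $\mathbb E_P\|\theta_t\|^2=tv$, Cauchy–Schwarz gives
$$v^2=\big(\mathbb E_P[\|\theta_t\|^2-\|\theta_{t-1}\|^2]\big)^2\le4tv\,\mathbb E_P(\|\theta_t\|-\|\theta_{t-1}\|)^2 .$$
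Thus (12) is at least $cL^2s^2d\sum_{t\le T}1/t\ge cL^2s^2d\log(eT)$. The better of the two choices of $h$ proves (b).

**Part (c).** Keep $h=-L\|\theta\|$. Let $u$ and $u'$ be the probabilities of staying at the origin for one step under $\mathbf x$ and $\mathbf x'$. Then $u\ge1/2$ and, by (13),
$$u'-u=\tfrac12\mathbb E\big[\tanh(Ls\|\xi\|/2);\ \|\xi\|\le2\sqrt d\big]\ge c_0B$$
for an absolute $c_0>0$. Keeping only the event that the chain never moves gives
$$D_\alpha(P'_{0:T}\|P_{0:T})\ge T\Big(\log\frac{u'}u+\frac{\log u'}{\alpha-1}\Big)\ge T\Big(c_0B-\frac{\log2}{\alpha-1}\Big).$$
At $\alpha=1+2\log2/(c_0B)$, the right side equals $c_0BT/2$. Since $\alpha B$ is bounded by an absolute constant, this is at least $c\alpha B^2T$, which is of order $\alpha L^2s^2dT$. ∎
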